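# No Square-Root Regret per Agent in Networked Bandit Convex Optimization Against Adaptive Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In networked resource management, the loss of an agent depends on the actions of its neighbors, and only its value is observed. One-point gradient methods bound the regret of the whole network by $O(T^{3/4})$ per agent, whatever the number $N$ of agents. A single learner can attain $\tilde O(\sqrt T)$, which suggests that the same rate per agent should be possible in a sparse network. We prove that it is not. For every $\gamma>0$, there are networks with scalar actions, degree bounded in terms of $\gamma$ alone, and size polynomial in $T$, on which an adaptive environment with convex Lipschitz losses forces regret $T^{3/5-\gamma}$ per agent. The bound holds against a central controller that observes every local loss exactly. It holds even though one fixed joint action minimizes every loss in every round. For smooth losses, we obtain $T^{5/9-\gamma}$ under the same conditions.

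## I. Introduction

Many engineered systems consist of a large number of agents, each of which affects only a few others. Energy sharing is an example, since the shortage at a node depends on what its neighbors send. Cheng, Tsetis, and Maghsudi [1] model such a system as bandit convex optimization (BCO) on a graph. Their algorithms apply to any convex Lipschitz neighborhood loss. For a fixed comparator, they state a regret bound of $\tilde O(T^{3/4})$ for each node, with the actions of the other nodes treated as part of the environment.

The purpose of such a system, however, is a small total loss. The relevant benchmark is then the best *joint* action, and a useful guarantee per agent should not deteriorate as the network grows. Two standard approaches are available. One-point gradient estimation gives $O(T^{3/4})$ per agent on bounded-degree graphs, independently of $N$ (Remark 1). Treating the network as a single learner gives $\tilde O(N^{3/2}\sqrt T)$ per agent [7].

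It is natural to ask for both properties, namely $\tilde O(\sqrt T)$ per agent with no polynomial dependence on $N$. Each loss is a convex function of boundedly many variables and is observed separately. With subgradient feedback, this rate follows from online gradient descent [2].

We show that with bandit feedback the rate is unattainable against adaptive environments. The obstruction is statistical, and unlimited communication or computation does not remove it.

### A. Related Work

Flaxman *et al.* [3] obtain regret $O(T^{3/4})$ for a single learner. Regret $\tilde O(\sqrt T)$ is proved in dimension one in [4], and with polynomial dependence on the dimension $D$ in [5], [6]. Bakhtiari *et al.* [7] reach $\tilde O(D^{3/2}\sqrt T)$ against adaptive environments.

Rajaraman and Han [8] prove the lower bound $\Omega(\min\{\sqrt D\,T^{3/4},D^{4/3}\sqrt T\})$ for $T\gtrsim D^2$. Their learner receives one value of a high-dimensional function per round. Placing independent single-learner instances of bounded dimension in a network yields only $\sqrt T$ per agent, up to logarithms. Reference [9] proves barriers above $\sqrt T$ for methods that use only the bias and variance of a gradient oracle. Our bound applies to every policy.

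Gradient-free methods for multi-agent systems include [1], [10], [11]. In particular, Tang *et al.* [10] study local costs that depend on the actions of other agents. Work on consensus problems, such as [12], quantifies the price of limited communication. Communication is free in our setting. We know of no earlier lower bound with an exponent above $1/2$ for separately observed convex losses of bounded dimension.

Our construction shares several ingredients with earlier work. A loss that measures the distance to a hidden linear relation appears in [8]. Hiding a modification of a convex function in a region that queries miss is a classical device in oracle complexity [13]. The line tables come from low-degree testing [14], and the hashing step is the calculation behind the leftover hash lemma [15]. In a linear bandit problem, [16] uses the posterior to make the average feedback match a null model.

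### B. Contributions

- We prove a lower bound of $T^{3/5-\gamma}$ per agent against adaptive environments, for degree $O(\gamma^{-5})$ and $N\ge T^{O(1/\gamma)}$ (Theorem 1). The comparator has path length zero, so the result also restricts dynamic regret bounds.
- We prove a lower bound of $T^{5/9-\gamma}$ for smooth losses under the same conditions (Theorem 2).
- We construct a bounded-degree *lock*. It charges the learner for the squared size of certain variables, while a hidden comparator sets them to $\pm1$ at no cost.
- We construct a *tracker* loss. It has a fixed minimizer, yet its feedback is almost indistinguishable from that of a loss whose minimizers follow a random walk.

**Table I.** Regret per agent for convex Lipschitz losses and bounded degree.

| Reference | Benchmark | Feedback | Bound |
|---|---|---|---|
| [1] | Own best action | Values | $\tilde O(T^{3/4})$ |
| [7], run by each agent | Own best action | Values | $\tilde O(\sqrt T)$ |
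| [2] | Best joint action | Subgradients | $O(\sqrt T)$ |
| Method of [3] | Best joint action | Values | $O(T^{3/4})$ |
| [7], run centrally | Best joint action | Values | $\tilde O(N^{3/2}\sqrt T)$ |
| Theorem 1 (adaptive, large $N$) | Best joint action | Values | $\ge T^{3/5-\gamma}$ |

Section II states the problem. Section III presents the construction and the results, and Section IV concludes. The proofs are in the Appendix.

## II. Problem Formulation

Consider an undirected graph on $N$ agents with maximum degree at most $d$. Let $\tilde{\mathcal N}_i$ consist of agent $i$ and its neighbors. In round $t=1,\dots,T$, the agents play a joint action $x_t\in[-1,1]^N$, one coordinate each, and agent $i$ incurs the loss $f_{i,t}(x_t)$.

**Assumption 1.** Each $f_{i,t}:[-1,1]^N\to[0,1]$ is convex and 1-Lipschitz, and depends only on the coordinates in $\tilde{\mathcal N}_i$.

The environment is *adaptive*. It chooses the losses of round $t$ from its own randomness and $x_1,\dots,x_{t-1}$, without seeing $x_t$. A *policy* knows the graph and $T$. It chooses $x_t$ from its own randomness and the exact past loss values of all agents. Distributed policies, and policies whose observations carry additional independent noise, are special cases.

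The network regret per agent against a fixed joint action $u$ is

$$
R_T(u)=\frac1N\,\mathbb E\sum_{t=1}^T\sum_{i=1}^N\big(f_{i,t}(x_t)-f_{i,t}(u)\big).\tag{1}
$$

A lower bound on (1) also bounds the expected regret against the best joint action in hindsight.

**Remark 1.** The standard argument of [3] gives a bound independent of $N$. Each agent perturbs its action by independent noise with a smooth density of width $\epsilon$. It multiplies the sum of the losses in its neighborhood by the score of its own noise. This estimates a partial derivative of the smoothed total loss with second moment $O_d(\epsilon^{-2})$. Gradient descent then gives $R_T(u)=O_d(\sqrt T/\epsilon+\epsilon T)$, which is $O_d(T^{3/4})$ for $\epsilon=T^{-1/4}$.

## III. Proposed Construction

We describe a collection of scalar variables and losses. To obtain a graph, we create one agent for each variable and one for each loss, and join each loss to the variables it reads. Variable agents have zero loss, and the actions of loss agents are ignored. A variable with range $[0,1]$ is an affine image of an action.

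Fix $\gamma\in(0,1)$ and set

$$
p=\max\{20,\lceil 11/\gamma\rceil\},\qquad \delta=1/p,\qquad w=p+9,
$$

$$
m=9p(w+2),\qquad k=pw(2m+4),\qquad n=4p(3w+5).
$$

From now on, asymptotic notation hides constants that depend only on $\gamma$, and $T$ is sufficiently large. Let $\Gamma$ be the smallest power of two with $\Gamma^k\ge T$, and put

$$
Q=\Gamma^w,\qquad S=Q^{2m+4}=\Gamma^{k/p}=\Theta(T^\delta).\tag{2}
$$

### A. The Lock

The lock does not change over time. It has a *public* version and, for each secret $v$, a *secret* version. We first define penalties that read many variables, and then reduce the degree.

Let $\mathbb K\subset\mathbb F$ be the fields with $\Gamma$ and $Q$ elements, and let $\mathrm{Tr}:\mathbb F\to\mathbb K$ be the trace. The set $V$ of secrets consists of the bivariate polynomials over $\mathbb F$ of degree less than $m$ in each variable. For a line $\ell\subset\mathbb F^2$, let $V_\ell=\{v|_\ell:v\in V\}$. Fix $I\subset\mathbb F\setminus\{0\}$ with $|I|=m$, and let $U=I\times I$. We use two elementary facts.

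- We have $|V_\ell|\le Q^{2m-1}$, and distinct elements of $V_\ell$ agree at fewer than $2m$ points.
- For each $\alpha\in\mathbb F^2$, the map $v\mapsto(v(\alpha+\xi))_{\xi\in U}$ is a bijection from $V$ to $\mathbb F^U$.

A *test* is a pair $\tau=(\alpha,\lambda)\in\mathbb F^2\times\mathbb F$, with answer $\tau(v)=\mathrm{Tr}(\lambda v(\alpha))$. Let $\mathcal A$ be the set of pairs $(\tau,g)$ with $g\in\mathbb K$, so that $|\mathcal A|=Q^3\Gamma$.

Write each $b\in\mathbb F$ as $w$ digits in base $\Gamma$, map each digit to a vertex of the regular $\Gamma$-gon on the unit circle, and divide by $\sqrt w$. This gives unit vectors $\iota(b)\in\mathbb R^{2w}$ with

$$
\langle\iota(b),\iota(b')\rangle\le 1-8/(w\Gamma^2)\le1-\Gamma^{-3}\qquad(b\ne b').
$$

*a) Splitters.* A splitter has an input $H\in[0,1]$ and the following variables in $[0,1]$:

- point masses $\mu(\alpha,b)$, for $\alpha\in\mathbb F^2$ and $b\in\mathbb F$;
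- line tables $P_\ell(\phi)$, for each line $\ell$ and $\phi\in V_\ell$;
- outputs $o(\tau,g)$, for $(\tau,g)\in\mathcal A$.

Each instance of the following equations carries a penalty equal to the absolute difference of its two sides:

$$
\sum_b\mu(\alpha,b)=H,\tag{3}
$$

$$
\sum_{\phi\in V_\ell:\ \phi(\alpha)=b}P_\ell(\phi)=\mu(\alpha,b)\qquad(\alpha\in\ell),\tag{4}
$$

$$
o((\alpha,\lambda),g)=\sum_{b:\ \mathrm{Tr}(\lambda b)=g}\mu(\alpha,b).\tag{5}
$$

Each pair $(\alpha,b)$ also carries a *cap penalty*. For $\xi\in U$, let $\ell$ be the line through $\alpha$ and $\alpha+\xi$, and set

$$
Z_\xi=\sum_{\phi\in V_\ell:\ \phi(\alpha)=b}P_\ell(\phi)\,\iota(\phi(\alpha+\xi)).
$$

The public cap penalty is

$$
\max_{\nu\in\mathbb F^U}\Big(\sum_{\xi\in U}\langle\iota(\nu_\xi),Z_\xi\rangle-(m^2-\Gamma^{-3})\,\mu(\alpha,b)\Big)_+.\tag{6}
$$

It charges mass that looks as if it came from a single polynomial. The secret version omits the one index $\nu=(v(\alpha+\xi))_{\xi\in U}$ from the maximum. This is the only difference between the two versions.

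*b) Layers.* Let $\Omega=\mathcal A^k$, with elements $\omega=((\tau_1,g_1),\dots,(\tau_k,g_k))$. Then $|\Omega|=\Theta(T^{3w+1})$. An *$l$-fiber* is obtained by fixing all coordinates of $\omega$ except the $l$-th.

Introduce arrays of variables $h_1,\dots,h_k:\Omega\to[0,1]$ and $z_0,\dots,z_k:\Omega\to[-1,1]$, and put $h_0\equiv1$. For each $l$, every $l$-fiber has its own splitter. Its input is the average of $h_{l-1}$ over the fiber, and its outputs are the entries of $h_l$ on the fiber.

Let $W$ be a $\pm1$ Hadamard matrix indexed by $\mathbb K$. Let $\mathsf W_l$ act on arrays by applying $W$ to the index $g_l$, with all other indices fixed. For $l=1,\dots,k$ and $\omega\in\Omega$, add the penalties

$$
\big(|z_l(\omega)|-h_l(\omega)\big)_+,\qquad \big|z_{l-1}(\omega)-(\mathsf W_lz_l)(\omega)\big|.\tag{7}
$$

We call the variables $z_0(\omega)$ the *keys*.

*c) Wiring.* Every penalty is a positively homogeneous function of at most $2wm^2+1$ affine forms, and is $m^2$-Lipschitz in the $\ell_1$ norm of these forms. The coefficients and constant terms of the forms lie in $[-1,1]$. Each form contains at most $S$ variables, each variable occurs in at most $S$ forms, and there are $O(S|\Omega|)$ forms.

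For each variable $x^{(0)}$, create a chain of copies $x^{(1)},x^{(2)},\dots$, one per occurrence, with losses $|x^{(j)}-x^{(j-1)}|$. For each form $a_0+\sum_{j\le r}a_jx_j$, create accumulators $X_1,\dots,X_r\in[-1,1]$ with losses

$$
\big|X_j-X_{j-1}-a_jx_j'/(2S)\big|.
$$

Here $X_0=a_0/(2S)$ is a constant and $x_j'$ is the copy assigned to that occurrence. Finally, evaluate each penalty at the last accumulators of its forms, in place of the forms themselves.

Let $\psi_j$ denote all the resulting public losses, and $\psi_j^v$ their secret versions. There are $O(T^{2\delta}|\Omega|)$ variables and losses. Each loss reads at most $2wm^2+1$ variables, and each variable is read by at most three losses. Each loss is a nonnegative maximum of finitely many affine functions, with values and Lipschitz constant $O(1)$.

**Proposition 1.** *The lock has the following properties.*

1. *For each $v\in V$, there is an assignment $x^v$ with $\psi_j^v(x^v)=0$ for all $j$, whose keys $\kappa^v(\omega)$ all lie in $\{-1,1\}$.*
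2. *For each fixed assignment $x$ and uniform $v\in V$, the probability that $\psi_j^v(x)\ne\psi_j(x)$ for some $j$ is $O(T^{-5})$.*
3. *Every assignment $x$ satisfies*

$$
\sum_{\omega\in\Omega}z_0(\omega)^2\le O(T^{3\delta})\Big(\frac{|\Omega|}{T}+\sum_j\psi_j(x)\Big).\tag{8}
$$

*Proof.* See Appendix B.

### B. The Trackers

We attach one tracker to each key. A tracker has $n$ variables $y\in[-1,1]^n$ of its own, and one loss that reads $y$ and the key. When discussing a single tracker, we write $y_t$ and $z_t$ for the values of $y$ and of its key in round $t$. Set

$$
\beta=T^{-3/10},\qquad s=T^{-\delta}(\beta^2T)^{-1/4},\qquad \eta=s^2T^{2\delta},\qquad T_0=\Big\lfloor\frac1{4\beta^2s^2}\Big\rfloor.\tag{9}
$$

Time is divided into $L=\lceil T/T_0\rceil$ epochs of at most $T_0$ rounds. Since $1\le T_0\le T$, we have $L\le16T\beta^2s^2$. Therefore

$$
\eta L\le16T^{-2\delta}\le1/2,\qquad sL\le1/s.\tag{10}
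$$

A tracker is either on or permanently off. It has an offset $c\in\mathbb R$ and a slope $A\in\mathbb R^n$. When it is off, its loss is zero. When it is on, its loss in round $t$ is the convex function

$$
(y,z)\mapsto\beta\,\|y/s-ce_1-zA\|+\zeta_t,\tag{11}
$$

where $e_1$ is the first unit vector and the constants $\zeta_t$ are independent standard Gaussians. We truncate and rescale in Appendix E to meet Assumption 1.

Let $r_t$ be the vector inside the norm at the played action, $c_t$ the offset in round $t$, and $Y_t$ the observed loss. Define the probability density

$$
q(\theta)\propto\exp\Big(-\tfrac12\|\theta\|^2-\tfrac12\sum_t\big(Y_t-\beta\|y_t/s-c_te_1-z_t\theta\|\big)^2\Big),\tag{12}
$$

where the sum is over past rounds. The environment can compute $q$ without knowing the policy. Algorithm 1 specifies two ways to run a tracker.

> **Algorithm 1: Tracker, under the reference rule or the planted rule with sign $\kappa\in\{-1,1\}$**
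>
> 1. Draw $A^0\sim N(0,I_n)$. Set $A=A^0$ and $c=0$, and switch on.
> 2. At the start of each epoch, if the tracker is on, apply its rule.
>    - *Reference rule.* Switch off with probability $\eta$. Otherwise draw a uniform sign $\sigma$ and set $c\leftarrow c+\sigma s$.
>    - *Planted rule.* For $\sigma=\pm1$, let $\pi_\sigma=\dfrac{1-\eta}{2}\cdot\dfrac{q(A-\kappa\sigma se_1)}{q(A)}$. With probability $\pi_\sigma/\max\{1,\pi_++\pi_-\}$, choose $\sigma$ and set $c\leftarrow c+\sigma s$ and $A\leftarrow A-\kappa\sigma se_1$. With the remaining probability, switch off.
> 3. After each round $t$, switch off if $\sum_{t'\le t}z_{t'}^2>1/(8\beta^2)$.

Under both rules, Step 3 ensures that

$$
\beta^2\sum_{t:\ \text{on}}z_t^2\le1/4.\tag{13}
$$

Under the reference rule, the slope is fixed and the offset performs a random walk. Under the planted rule, $ce_1+\kappa A=\kappa A^0$ at all times. Hence the fixed point

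$$
(y,z)=(s\kappa A^0,\ \kappa)\tag{14}
$$

minimizes (11) in every round.

The following lemmas concern an arbitrary policy facing the public lock and all the trackers. The *record* consists of the policy's random seed and the actions, observations, signs $\sigma$, and on/off states so far.

**Lemma 1.** *Under the reference rule, every tracker and every round $t$ satisfy*

$$
\mathbb P\big(\text{on in round }t,\ \|r_t\|\ge s\big)\ge\frac18-\mathbb P\Big(\sum_{t'\le T}z_{t'}^2>\frac1{8\beta^2}\Big).
$$

*Proof.* See Appendix C.

**Lemma 2.** *Fix any signs $\kappa(\omega)$, $\omega\in\Omega$. At any stage of the game, consider the joint law of the record and the current slopes of the trackers that are on. The laws under the reference and planted rules differ by $O(T^{-2})$ in total variation.*

*Proof.* See Appendix D.

Thus the trackers reveal almost nothing about the signs that open the lock. The learner can follow the apparent random walk, at a cost of about $\beta sT$ per tracker. Alternatively, it can use the keys until the trackers switch off, and pay the lock about $\beta^{-2}$ per tracker. The choice (9) makes both costs roughly $T^{3/5}$.

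### C. Regret Lower Bounds

**Theorem 1.** *For every $\gamma\in(0,1)$, there are constants $d=O(\gamma^{-5})$, $C=O(\gamma^{-1})$, and $T_*$ with the following property. For all $T\ge T_*$ and $N\ge T^C$, there is a connected graph on $N$ agents of maximum degree at most $d$ on which, for every policy, some adaptive environment satisfying Assumption 1 and some deterministic $u\in[-1,1]^N$ give*

$$
R_T(u)\ge T^{3/5-\gamma}.
$$

*Moreover, $u$ minimizes every loss $f_{i,t}$. The implied constants in $d$ and $C$ are absolute.*

*Proof.* See Appendix E.

**Corollary 1.** *For every $\alpha\in[0,3/5)$, there are $d$ and $a>0$ such that no family of policies guarantees $R_T(u)=O(N^aT^\alpha)$ for all graphs of degree at most $d$, all adaptive environments satisfying Assumption 1, and all $u$.*

*Proof.* Apply Theorem 1 with $\gamma=(3/5-\alpha)/3$, $N=\lceil T^C\rceil$, and $a=\gamma/C$. ∎

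In particular, no bound of the form $c(d)\,\mathrm{polylog}(NT)\sqrt{T(1+P_T)}$ holds for the dynamic network regret per agent, where $P_T$ is the path length of the comparator. Smoothness does not restore such a bound.

**Theorem 2.** *If every loss is also required to have a 1-Lipschitz gradient, then Theorem 1 holds with $T^{5/9-\gamma}$ in place of $T^{3/5-\gamma}$.*

*Proof.* See Appendix F.

**Remark 2.** The theorems concern the class of all convex Lipschitz neighborhood losses. They do not assert hardness for the particular shortage loss of [1]. Some polynomial lower bound on $N$ in terms of $T$ is necessary, because the centralized bound $\tilde O(N^{3/2}\sqrt T)$ of [7] is always available.

## IV. Conclusion

Against adaptive environments, square-root regret and independence of the network size are incompatible in bandit convex optimization. Any size-independent guarantee that covers all bounded degrees has exponent at least $3/5$, or at least $5/9$ for smooth losses. This remains true when the optimal joint action never moves. We do not prove matching upper bounds here. The planted rule uses the learner's past actions, so the argument does not cover oblivious or stationary environments.

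## Appendix

### A. Auxiliary Results

The first two lemmas are standard.

**Lemma 3.** *Let $X=\sum_tg_t\zeta_t$ be a finite sum, where each $\zeta_t$ is a standard Gaussian independent of the past and each $g_t$ is determined by the past. Suppose that $\sum_tg_t^2\le B^2$ for a constant $B>0$. Then, for $a\in\mathbb R$ and $x>0$,*

$$
\mathbb Ee^{aX}\le e^{a^2B^2/2},\qquad \mathbb P(|X|>Bx)\le2e^{-x^2/2},\qquad \mathbb Ee^{2X-\sum_tg_t^2}\le e^{B^2}.
$$

*Proof.* Use $\mathbb E\exp(aX-\frac{a^2}2\sum_tg_t^2)=1$ and Markov's inequality. ∎

**Lemma 4.** *Consider two Markov chains with the same initial law and with kernels $K_j$ and $K_j'$. Let $\mathcal P_j$ be the law of the first chain before step $j$. At every time, the total variation distance between their states is at most $\sum_j\mathrm{TV}(\mathcal P_jK_j,\mathcal P_jK_j')$.*

*Proof.* Use induction, the triangle inequality, and the fact that a kernel does not increase total variation. ∎

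The next lemma shows that a public splitter with a small penalty divides its input almost evenly for almost all tests.

**Lemma 5.** *Consider any assignment of a public splitter before wiring, with input $H$ and total penalty $\Pi$. There are numbers $\rho(\tau)\in\{2/\Gamma,1\}$, equal to $1$ for at most a fraction $\Gamma^{-p}$ of the tests, such that*

$$
o(\tau,g)\le\rho(\tau)H+2Q\,\Pi\qquad\text{for all }(\tau,g)\in\mathcal A.
$$

*Proof.* The penalties for (3) and (5) give $o(\tau,g)\le H+\Pi$. If $\Pi\ge H/Q$, this is at most $2Q\Pi$, and we take $\rho\equiv2/\Gamma$. Assume from now on that $\Pi<H/Q$. By (3) and (4), every line table has total mass at most $H+\Pi\le2H$.

*Step 1: The point masses are spread out.* Fix $(\alpha,b)$ and $\xi\in U$. Let $\ell$ be the line through $\alpha$ and $\alpha+\xi$, and let $\Phi=\{\phi\in V_\ell:\phi(\alpha)=b\}$. Choose $\phi^*\in\Phi$ of largest mass, and put

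$$
\mu_\xi=\sum_{\phi\in\Phi}P_\ell(\phi),\qquad J_\xi(\alpha,b)=\mu_\xi-P_\ell(\phi^*).
$$

For $\nu_\xi=\phi^*(\alpha+\xi)$, we have

$$
\langle\iota(\nu_\xi),Z_\xi\rangle\ge\mu_\xi-2J_\xi\ge\mu(\alpha,b)-\Pi-2J_\xi.
$$

The cap penalty (6) is at most $\Pi$, so

$$
\Gamma^{-3}\mu(\alpha,b)\le2m^2\Pi+2\sum_{\xi\in U}J_\xi(\alpha,b).\tag{15}
$$

Moreover,

$$
J_\xi^2\le\mu_\xi J_\xi\le\mu_\xi^2-\sum_{\phi\in\Phi}P_\ell(\phi)^2=\sum_{\phi\ne\phi'\in\Phi}P_\ell(\phi)P_\ell(\phi').
$$

The lines of direction $\xi$ partition the plane, and distinct $\phi,\phi'$ agree at fewer than $2m$ of the $Q$ points of a line. For uniform $\alpha$, we therefore have $\mathbb E_\alpha\sum_bJ_\xi(\alpha,b)^2\le(2m/Q)(2H)^2$. Squaring (15) and using Cauchy–Schwarz gives

$$
\mathbb E_\alpha\sum_b\mu(\alpha,b)^2\le\Gamma^6\Big(8m^4Q\,\Pi^2+\frac{64m^5H^2}{Q}\Big)\le\frac{72m^5\Gamma^6H^2}{Q}.\tag{16}
$$

*Step 2: Hashing.* Let $H_\alpha=\sum_b\mu(\alpha,b)$, and let $\tilde o(\tau,g)$ be the right side of (5). For $b\ne b'$ and uniform $\lambda$, the event $\mathrm{Tr}(\lambda b)=\mathrm{Tr}(\lambda b')$ has probability $1/\Gamma$. Expanding the square gives

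$$
\mathbb E_\lambda\sum_g\big(\tilde o((\alpha,\lambda),g)-H_\alpha/\Gamma\big)^2\le\sum_b\mu(\alpha,b)^2.
$$

Call a test bad if $\tilde o(\tau,g)>(H_\alpha+H)/\Gamma$ for some $g$. By (16) and Markov's inequality, the fraction of bad tests is at most $72m^5\Gamma^8/Q\le\Gamma^{-p}$. For every other test, (3) and (5) give $o(\tau,g)\le2H/\Gamma+\Pi$. Set $\rho=1$ exactly on the bad tests. ∎

### B. Proof of Proposition 1

**Part 1.** Set

$$
h_l(\omega)=\prod_{i\le l}\mathbf 1[g_i=\tau_i(v)],\qquad z_l(\omega)=h_l(\omega)\prod_{i>l}W(g_i,\tau_i(v)).
$$

The penalties (7) vanish, and $z_0(\omega)\in\{-1,1\}$. On each $l$-fiber, $h_{l-1}$ is a constant $H\in\{0,1\}$. In the corresponding splitter, set

$$
\mu(\alpha,b)=H\,\mathbf 1[b=v(\alpha)],\qquad P_\ell(\phi)=H\,\mathbf 1[\phi=v|_\ell].
$$

Then (3)–(5) hold, and $Z_\xi=\mu(\alpha,b)\,\iota(v(\alpha+\xi))$. Every index $\nu$ retained in the secret version of (6) differs from $(v(\alpha+\xi))_\xi$ in some coordinate. Its sum of inner products is thus at most $(m^2-\Gamma^{-3})\mu(\alpha,b)$, and the secret cap penalty is zero.

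Give all copies and accumulators their exact values, which lie in the permitted ranges. The wiring losses vanish, and the remaining losses vanish by homogeneity.

**Part 2.** Fix $x$, and choose one maximizing index $\nu$ for each public cap. The secret cap can differ at $x$ only if this index is the omitted one. By interpolation, this has probability

$$
Q^{-m^2}\le T^{-wm^2/k}\le T^{-m/(3p)}=T^{-3w-6}.
$$

There are $k|\Omega|/\Gamma=O(T^{3w+1})$ caps. A union bound proves the claim.

**Part 3.** Norms of arrays are taken with respect to the uniform probability measure on $\Omega$. Let $|\Omega|\bar\Pi$ be the total public penalty of the original variables, evaluated before wiring. Put $\Lambda=T^\delta$.

*Step 1: The arrays $h_l$ are small.* Let $\mathsf E_l$ denote averaging over $l$-fibers. Let $\Pi_l(\omega)$ be the penalty of the splitter on the $l$-fiber through $\omega$. Lemma 5 gives

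$$
h_l\le\rho_l\,\mathsf E_lh_{l-1}+2Q\,\Pi_l,
$$

where $\rho_l\le1$, and the mean of $\rho_l^p$ on each $l$-fiber is at most $(2^p+1)\Gamma^{-p}\le(3/\Gamma)^p$. Define

$$
a_0=1,\quad a_l=\rho_l\,\mathsf E_la_{l-1},\qquad \varepsilon_0=0,\quad\varepsilon_l=\mathsf E_l\varepsilon_{l-1}+2Q\,\Pi_l.
$$

By induction, $h_l\le a_l+\varepsilon_l$. Since $\mathsf E_la_{l-1}$ is constant on $l$-fibers and averaging is a contraction,

$$
\|a_l\|_p\le(3/\Gamma)^l,\qquad\|\varepsilon_l\|_1\le2Q|\mathcal A|\,\bar\Pi=2Q^4\Gamma\,\bar\Pi.
$$

The inequality $(a-x)_+\le a^px^{1-p}$, for $a\ge0$ and $x>0$, gives

$$
\|(a_l-\Lambda\Gamma^{-l})_+\|_1\le3^{kp}\Lambda^{1-p}=3^{kp}T^{\delta-1}.
$$

*Step 2: The keys are small.* Let $\bar z_l$ be $z_l$ clipped to $[-\Lambda\Gamma^{-l},\Lambda\Gamma^{-l}]$. Then $\bar z_0=z_0$. Step 1 and the first penalty in (7) give

$$
\|z_l-\bar z_l\|_1=O(Q^4\Gamma\,\bar\Pi+T^{\delta-1}).
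$$

Put $\Delta_l=\bar z_{l-1}-\mathsf W_l\bar z_l$. The operator $\mathsf W_l$ has norm at most $\Gamma$ on $L^1$. The second penalty in (7) and $Q^4\Gamma^2\le S$ therefore give

$$
\|\Delta_l\|_1=O(T^\delta\bar\Pi+T^{2\delta-1}).
$$

Since $\|\mathsf W_l\bar z_l\|_2^2=\Gamma\|\bar z_l\|_2^2$,

$$
\|\bar z_{l-1}\|_2^2=\langle\bar z_{l-1},\mathsf W_l\bar z_l+\Delta_l\rangle\le\tfrac12\|\bar z_{l-1}\|_2^2+\tfrac\Gamma2\|\bar z_l\|_2^2+\Lambda\Gamma^{1-l}\|\Delta_l\|_1.
$$

Multiply by $2\Gamma^{l-1}$ and sum over $l$. As $\Gamma^k\|\bar z_k\|_2^2\le\Lambda^2/T$, we obtain

$$
\|z_0\|_2^2\le\Lambda^2/T+2\Lambda\sum_l\|\Delta_l\|_1=O(T^{2\delta}\bar\Pi+T^{3\delta-1}).\tag{17}
$$

*Step 3: Wiring.* Compare a form with $2S$ times its last accumulator. The difference is at most $2S$ times the accumulator losses of that form, plus the copy losses of its variables. Each variable occurs in at most $S$ forms. Summed over all forms, the differences are thus at most $2S$ times the total wiring loss. Homogeneity and the Lipschitz bound give

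$$
|\Omega|\bar\Pi\le2m^2S\sum_j\psi_j(x).
$$

Together with (17), this proves (8). ∎

### C. Proof of Lemma 1

Draw the switch-off coins and signs of all epochs in advance. Use these signs to define $r_t$ even when the tracker is off. Condition on all slopes, all coins, and all signs except this tracker's sign in the epoch containing $t$.

The two values of that sign give the same law of observations before the epoch. Within the epoch, given the same past, the tracker's mean observations differ by at most $2\beta s$. By the chain rule, the Kullback–Leibler divergence between the two laws of $x_t$ is at most $2T_0\beta^2s^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

For a given action, the residuals under the two signs differ by $2se_1$, so at most one of them has norm less than $s$. The conditional probability of $\|r_t\|\ge s$ is therefore at least $1/4$.

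By (10), with probability at least $1/2$ none of the tracker's coins calls for switching off. Both events thus occur with probability at least $1/8$. When they do, the tracker is on in round $t$ unless Step 3 of Algorithm 1 has applied. ∎

### D. Proof of Lemma 2

Under both rules, the record together with the slopes of the trackers that are on is a Markov chain. The initial laws agree, and the kernels differ only at the starts of epochs. We apply Lemma 4 with the reference chain as the first chain. All probabilities below refer to it unless stated otherwise.

*Step 1: One transition.* Under the reference rule, the likelihood of the record factorizes over the slopes. Given the record, the slopes of the trackers that are on are therefore independent, with densities (12). Consider one such tracker at the start of an epoch, and put

$$
\Sigma(\theta)=(1-\eta)\,\frac{q(\theta+se_1)+q(\theta-se_1)}{2q(\theta)}.
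$$

Thus $\pi_++\pi_-=\Sigma(A)$ for either value of $\kappa$.

Under the reference kernel, the outcome "stay on, with sign $\sigma$ and new slope $\theta$" has density $\frac{1-\eta}2q(\theta)$. Under the planted kernel, it has density

$$
\frac{1-\eta}2\cdot\frac{q(\theta)}{\max\{1,\Sigma(\theta+\kappa\sigma se_1)\}},
$$

which is no larger. The probabilities of staying on are $1-\eta=\int q\Sigma$ and $\int q\min\{\Sigma,1\}$, respectively. Since "off" is a single outcome, the total variation distance is $\int q(\Sigma-1)_+$.

It suffices to show that, for each tracker and epoch,

$$
\mathbb E\big[\mathbf 1_{\rm on}\,(\Sigma(A)-1)_+\big]=O\big(T^{(1-n\delta)/4}\big).\tag{18}
$$

Indeed, there are $L|\Omega|=O(T^{3w+2})$ such terms, and $n\delta/4=3w+5$.

*Step 2: The learner stays away from the kink of the loss.* Let $\mathcal B$ be the event that $\|r_t\|<T^{-\delta}|z_t|$ in some round in which this tracker is on. In such a round, $A$ lies within $T^{-\delta}$ of $(y_t/s-c_te_1)/z_t$.

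Let $\mathbb P'$ be the law obtained by generating this tracker's observations with slope zero, while still drawing $A\sim N(0,I_n)$. Under $\mathbb P'$, the record is independent of $A$. A ball of radius $x$ has standard Gaussian measure at most $x^n$, so $\mathbb P'(\mathcal B)\le T^{1-n\delta}$.

The mean observations under $\mathbb P$ and $\mathbb P'$ differ by at most $\beta|z_t|\|A\|$. By (13) and Lemma 3, applied conditionally on $A$,

$$
\mathbb E'\big[(d\mathbb P/d\mathbb P')^2\big]\le\mathbb E\,e^{\|A\|^2/4}=2^{n/2}.
$$

Cauchy–Schwarz now gives

$$
\mathbb P(\mathcal B)=O\big(T^{(1-n\delta)/2}\big).\tag{19}
$$

*Step 3: The posterior has small second differences.* For each past round in which the tracker was on, let

$$
D_t^\pm=\beta\big(\|r_t\mp sz_te_1\|-\|r_t\|\big),
$$

and let $D_t^\pm=0$ for the other rounds. Put $M_\pm=\mp sA_1+\sum_tD_t^\pm\zeta_t$, where $A_1$ is the first coordinate of $A$. If the tracker is still on, (12) gives

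$$
\log\frac{q(A\pm se_1)}{q(A)}=M_\pm-\frac{s^2}2-\frac12\sum_t(D_t^\pm)^2\le M_\pm.
$$

Using $\cosh x\le e^{x^2/2}$, we obtain

$$
\Sigma(A)\le e^{-\eta}\,\frac{e^{M_+}+e^{M_-}}2\le\exp\Big(-\eta+\frac{M_++M_-}2+\frac{(M_+-M_-)^2}8\Big).\tag{20}
$$

We apply Lemma 3, regarding $A_1$ as the first Gaussian in the sequence. We have $|D_t^\pm|\le\beta s|z_t|$. By (13), the squared coefficients of $M_\pm$ sum to at most $5s^2/4$, and those of $M_+-M_-$ sum to at most $5s^2$. In particular,

$$
\mathbb E[\mathbf 1_{\rm on}\Sigma(A)^2]=O(1).\tag{21}
$$

For vectors $r\ne0$ and $a$, the parallelogram law gives

$$
0\le\|r+a\|+\|r-a\|-2\|r\|\le\|a\|^2/\|r\|.\tag{22}
$$

Hence $|D_t^++D_t^-|\le\beta s^2T^\delta|z_t|$ whenever $\|r_t\|\ge T^{-\delta}|z_t|$. Outside $\mathcal B$, the sum $M_++M_-$ equals

$$
\sum_t\mathbf 1\big[\|r_t\|\ge T^{-\delta}|z_t|\big]\,(D_t^++D_t^-)\,\zeta_t.
$$

Each coefficient here is determined by $A$ and the record up to the action $x_t$, and their squares sum to at most $s^4T^{2\delta}/4$.

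Consequently, outside $\mathcal B$ and an event of probability at most $4e^{-(\log T)^2/2}$, the exponent in (20) is at most

$$
-s^2T^{2\delta}+s^2T^\delta\log T+s^2(\log T)^2<0.
$$

With (19), this gives $\mathbb P(\text{on},\ \Sigma(A)>1)=O(T^{(1-n\delta)/2})$. Cauchy–Schwarz and (21) yield (18). ∎

### E. Proof of Theorem 1

The lock and the trackers form a graph with $N_0=O(T^{2\delta}|\Omega|)\le T^{3w+2}$ agents. Its degree is at most $2wm^2+1$. Draw $v\in V$ uniformly, and consider three environments:

- $\mathcal E_0$: the public lock and reference trackers;
- $\mathcal E_1$: the public lock and planted trackers with signs $\kappa^v$;
- $\mathcal E_2$: the secret lock and planted trackers with signs $\kappa^v$.

Define

$$
G_t=\sum_j\psi_j(x_t)+\beta s\cdot\#\{\text{trackers that are on in round }t\text{ and have }\|r_t\|\ge s\}.
$$

Then $0\le G_t=O(N_0)$.

*Step 1: The loss in $\mathcal E_0$.* Let $\bar\pi$ be the average over the trackers of $\mathbb P(\sum_{t\le T}z_t^2>1/(8\beta^2))$. If $\bar\pi\le1/16$, Lemma 1 gives

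$$
\mathbb E\sum_tG_t\ge|\Omega|\,\beta sT/16.\tag{23}
$$

Otherwise, the expected sum of the squared keys over all rounds is at least $|\Omega|/(128\beta^2)$. Summing (8) over the rounds then gives

$$
\mathbb E\sum_t\sum_j\psi_j(x_t)\ge c'\,|\Omega|\,\beta^{-2}T^{-3\delta}.\tag{24}
$$

Here and below, $c'>0$ depends only on $\gamma$ and may change between occurrences. We have $\beta sT=T^{3/5-\delta}$ and $\beta^{-2}=T^{3/5}$. In both cases, therefore,

$$
\mathbb E\sum_tG_t\ge c'N_0T^{3/5-5\delta}.\tag{25}
$$

*Step 2: Transfer to $\mathcal E_2$.* Each $G_t$ is a function of the record and the current slopes of the trackers that are on. By Lemma 2, applied for each $v$ and each round, the left side of (25) changes by $O(N_0/T)$ when we pass to $\mathcal E_1$.

Let $\mathcal H$ be the event that $\psi_j^v(x_t)\ne\psi_j(x_t)$ for some $j$ and $t$. In $\mathcal E_0$, the actions are independent of $v$, so Proposition 1 gives $\mathbb P(\mathcal H)=O(T^{-4})$. By Lemma 2, $\mathbb P(\mathcal H)=O(T^{-2})$ in $\mathcal E_1$. When run with the same randomness, $\mathcal E_1$ and $\mathcal E_2$ produce identical games outside $\mathcal H$.

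Let $u$ equal $x^v$ on the lock, the point (14) on each tracker, and zero elsewhere. In $\mathcal E_2$, this point minimizes every loss in every round. The total regret in round $t$ is thus always nonnegative, and outside $\mathcal H$ it is at least $G_t$. Hence the expected total regret in $\mathcal E_2$ is at least $c'N_0T^{3/5-5\delta}$.

*Step 3: Normalization.* Modify $\mathcal E_2$ in two ways. If some initial slope has $\|A^0\|_\infty>1/s$, use zero losses throughout and take $u=0$. Also clip each $\zeta_t$ to $[-\log T,\log T]$. By Gaussian tail bounds, these changes affect the game with probability $O(T^{-2})$. The point $u$ still minimizes every loss, so the bound of Step 2 persists.

Now $u$ is feasible. By (10), we always have $|c|\le1/s$ and $\|A\|\le(\sqrt n+1)/s$. The norm term in (11) therefore has values and Lipschitz constant $O(\beta/s)=O(1)$.

Replace every loss $f$ by $\frac12+f/(4\log T)$. This known affine map does not change the information available to a policy, and the new losses satisfy Assumption 1. The expected total regret is at least $c'N_0T^{3/5-5\delta}/\log T$.

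*Step 4: Larger networks and a deterministic comparator.* Let $C=3w+2$ and $N\ge T^C$. Take $\lfloor N/N_0\rfloor\ge N/(2N_0)$ independent copies of the construction, and give the remaining agents zero loss. Add a path through all agents to make the graph connected. The degree is at most $d=2wm^2+3$.

A policy for the whole graph induces a randomized policy for each copy, since the other copies can be simulated. The expected regret per agent is thus at least

$$
c'T^{3/5-5\delta}/\log T\ge T^{3/5-\gamma}.
$$

This expectation averages over the secrets and the initial slopes. Fix values of them for which the conditional expectation is at least as large. Then $u$ is deterministic, and the theorem follows. ∎

### F. Proof of Theorem 2

Take $\beta=T^{-7/18}$ in (9), so that $s=T^{-1/18-\delta}$. Since $\delta\le1/20$, we still have $1\le T_0\le T$, and (10) and (13) hold.

*Trackers.* In (11) and (12), replace the norm $\|r\|$ by $\sqrt{s^2+\|r\|^2}$. This is the norm of $r$ with one constant coordinate appended. It is 1-Lipschitz, and its second differences obey the bound (22). These are the only properties of the loss used in Appendices C and D, so Lemmas 1 and 2 remain valid.

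The point (14) is still a minimizer. The excess loss is at least $(\sqrt2-1)\beta s$ when $\|r_t\|\ge s$. After the truncation in Appendix E, the gradient has Lipschitz constant $O(\beta/s^3)=O(1)$.

*Lock.* Replace each public or secret lock loss $\psi$ by its Moreau envelope

$$
\psi^\circ(x)=\min_{x'}\big\{\psi(x')+\tfrac12\|x-x'\|^2\big\},
$$

where $x'$ ranges over all real values of the variables that $\psi$ reads. The envelope is convex and $O(1)$-Lipschitz, has a 1-Lipschitz gradient, and satisfies $0\le\psi^\circ\le\psi$. In particular, the secret envelopes vanish at $x^v$. If $x'$ is the minimizer, then on the action set

$$
\psi(x)\le\psi(x')+O(\|x-x'\|)=O\big(\sqrt{\psi^\circ(x)}\big).\tag{26}
$$

For a public cap, the optimality condition is $x-x'\in\partial\psi(x')$. By Carathéodory's theorem, $x-x'$ is a convex combination of the gradients of at most $d+1$ affine pieces that are active at $x'$. If the omitted piece is not among them, the same $x'$ is optimal for the secret cap, with the same value. Part 2 of Proposition 1 therefore holds for the envelopes, at the cost of a factor $d+1$.

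*Regret.* Define $G_t$ with $\psi_j^\circ$ in place of $\psi_j$ and $(\sqrt2-1)\beta s$ in place of $\beta s$. In the case of (23), we have $\beta sT=T^{5/9-\delta}$, so $\mathbb E\sum_tG_t\ge c'N_0T^{5/9-3\delta}$. In the case of (24), inequality (26) and Cauchy–Schwarz give

$$
\mathbb E\sum_t\sum_j\psi_j^\circ(x_t)\ge c'\,\frac{\big(N_0T^{7/9-5\delta}\big)^2}{N_0T}=c'N_0T^{5/9-10\delta}.
$$

Steps 2–4 of Appendix E now apply, and the rescaling makes all gradients 1-Lipschitz. The regret per agent is at least $c'T^{5/9-10\delta}/\log T\ge T^{5/9-\gamma}$. ∎

## References

[1] X. Cheng, I. Tsetis, and S. Maghsudi, "Distributed management of fluctuating energy resources in dynamic networked systems," arXiv:2405.19015, 2024.

[2] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[3] A. D. Flaxman, A. T. Kalai, and H. B. McMahan, "Online convex optimization in the bandit setting: Gradient descent without a gradient," in *Proc. SODA*, 2005.

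[4] S. Bubeck, O. Dekel, T. Koren, and Y. Peres, "Bandit convex optimization: $\sqrt T$ regret in one dimension," in *Proc. COLT*, 2015.

[5] S. Bubeck, Y. T. Lee, and R. Eldan, "Kernel-based methods for bandit convex optimization," in *Proc. STOC*, 2017.

[6] T. Lattimore, "Improved regret for zeroth-order adversarial bandit convex optimisation," *Mathematical Statistics and Learning*, 2020.

[7] A. Bakhtiari, K. Jamieson, T. Lattimore, and L. Ratliff, "Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret," arXiv:2611.33531, 2026.

[8] N. Rajaraman and Y. Han, "The price of hidden curvature: Improved lower bounds for bandit convex optimization," arXiv:2607.18652, 2026.

[9] X. Hu, L. A. Prashanth, A. György, and C. Szepesvári, "(Bandit) convex optimization with biased noisy gradient oracles," in *Proc. AISTATS*, 2016.

[10] Y. Tang, Z. Ren, and N. Li, "Zeroth-order feedback optimization for cooperative multi-agent systems," arXiv:2011.09728, 2020.

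[11] X. Yi, X. Li, T. Yang, L. Xie, T. Chai, and K. H. Johansson, "Distributed bandit online convex optimization with time-varying coupled inequality constraints," *IEEE Trans. Automatic Control*, 2021.

[12] H. Qiu, M. Zhang, and N. Cesa-Bianchi, "Near-optimal regret for distributed adversarial bandits: A black-box approach," arXiv:2602.06404, 2026.

[13] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] R. Rubinfeld and M. Sudan, "Robust characterizations of polynomials with applications to program testing," *SIAM J. Computing*, 1996.

[15] R. Impagliazzo, L. A. Levin, and M. Luby, "Pseudo-random generation from one-way functions," in *Proc. STOC*, 1989.

[16] "The price of recovery in linear bandits under predictable drift," arXiv:2612.50364.
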